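\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textbf{\emph{Proof.}} }{\hfill$\Box$\par\medskip}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\Rold}{\mathsf{R}_{\mathrm{SAP}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bTheta}{\bar{\Theta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

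\begin{document}
\title{Wyner, Ziv and Bayes Revisited: Converse Theorems and a Stronger Inner Bound with Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lossy quantum-classical source coding with quantum side information (QC-QSI) as formulated by Sohail, Atif and Pradhan, where a posterior channel and a block error constraint specify the loss. They showed that the rate $I(X;R|B)$ is achievable and gave no converse. We prove that their bound is optimal, with an exponential strong converse, for every full-rank source and every steerable posterior channel (one whose states the sender can prepare by measuring). The decoder may disturb the side information arbitrarily. The same holds for almost every source whose rank is at least the sender's dimension. In contrast, for almost every source whose rank is at least two and below both local dimensions, there are steerable channels for which their rate is too large by an arbitrary factor. The savings come from a new inner bound with a quantum auxiliary system and a penalty for lowering the entropy of the side information. We also prove an outer bound with the same rate expression and weaker constraints. For a second class of setups, called transversal, the new inner bound is exact outside one boundary case. A formula for all setups remains open.
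\end{abstract}

\section{Introduction}

Wyner and Ziv \cite{WZ} found the optimal rate of lossy compression when only the decoder sees side information. Quantum side information brings an additional difficulty, since the decoder may change it by using it. Luo and Devetak \cite{LD} treated a classical source with quantum side information and obtained a multi-letter formula. Wilde et al.\ \cite{WHBH} extended Winter's measurement compression \cite{Winter} to quantum side information, and Leditzky et al.\ \cite{LWD} proved a strong converse for that task. Datta et al.\ \cite[Theorem 6]{DHWW} found a single-letter quantum-to-classical rate-distortion function. The converses in \cite{WHBH,LWD,DHWW} concern protocols that leave the joint state of the reference $R$ and the side information $B$ essentially undisturbed.

Atif, Sohail and Pradhan \cite{ASP} replaced the distortion measure by a posterior channel and solved the resulting quantum-classical problem without side information. A strong converse for the closely related resolvability problem is due to Hayashi et al.\ \cite{HCG}. Sohail, Atif and Pradhan \cite{SAP} then added side information. Their main theorem says that $I(X;R|B)$ is achievable whenever the posterior states average to the original state of $RB$. Their error criterion does not require this state to be preserved, so the earlier converses do not apply. Neither the necessity of their condition nor the optimality of their rate is established in \cite{SAP}.

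We show that both can fail, and we give conditions under which both hold.
\begin{itemize}
\item We prove an inner bound that contains that of \cite{SAP} (Theorem \ref{thm:inner}), and an outer bound with the same rate expression and weaker constraints (Theorem \ref{thm:outer}).
\item For full-rank sources and steerable posterior channels, among other cases, the theorem of \cite{SAP} becomes an equivalence with an exponential strong converse (Theorem \ref{thm:exact}).
\item For transversal setups the optimal rate is given by a different formula, outside one boundary case (Theorem \ref{thm:trans}). It can be finite when \cite{SAP} gives no achievable rate.
\item Even for steerable channels, the rate of \cite{SAP} can exceed the optimum by any factor (Theorem \ref{thm:gap}). We determine which classical sources with quantum side information allow a gap, and which generic sources do when $\dim A\le\dim B$ and the rank is at least two (Corollary \ref{cor}).
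\end{itemize}
All protocols are those of \cite{SAP}, with no common randomness and no extra entanglement. We do not obtain the optimal rate of every setup.

The inner bound combines measurement compression and binning \cite{Winter,WHBH,SAP} with the random measurement used in state merging \cite{HOW}. Its first term is the conditional mutual information familiar from state redistribution \cite{DY}. The resulting decoder is a general instrument, whereas the model allows only a POVM with its square-root state update. The main new tool, Proposition \ref{prop:luders}, shows that such a POVM can imitate any instrument that sufficiently spreads out the state on which it acts. Its initial spectral truncation is in the spirit of the thermodynamic implementations in \cite{FBB}. The quantum auxiliary system in the outer bound follows \cite{LD}, and the strong converse compares conditional entropies before and after the protocol, as in \cite{LWD}. Corollary \ref{cor} uses the entropic singularity argument of Siddhu \cite{Siddhu} and Singh and Datta \cite{SD}.

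\section{Main Results}

\textbf{Notations.} All systems are finite-dimensional, logarithms are binary, $[\Theta]:=\{1,\dots,\Theta\}$ and $[t]^+:=\max\{t,0\}$. We write $d_A,d_B$ for the dimensions of $A,B$. We fix a purification $\phi^{RAB}$ of the source $\rho^{AB}$ and denote its marginals by $\rho^{RB},\rho^R$, and so on. Entropies without a subscript refer to $\phi$. For a state $\mu$, $\calL(\mu)$ is the space of operators on the support of $\mu$. A sequence as a subscript denotes a tensor product, as in $\calW_{x^n}=\bigotimes_i\calW_{x_i}$, unless defined otherwise. Identity factors are omitted, and a minimum or infimum over the empty set is $+\infty$.

\subsection{Lossy QC-QSI Source Coding}

\begin{definition}[Setup and Protocol \cite{SAP}]
A setup $(\rho^{AB},\sfX,\calW)$ consists of a source, a finite alphabet and a posterior channel $x\mapsto\calW_x^{RB}$. In an $(n,\Theta)$ protocol, Alice measures $A^n$ with a POVM $\{\Omega_m\}_{m\in[\Theta]}$ and sends $m$. Bob measures $B^n$ with a finite POVM $\{\Lambda_k^{(m)}\}_k$ and outputs $f(m,k)\in\sfX^n$.
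\end{definition}

\begin{definition}[Achievability]
Put\footnote{The displayed definition in \cite{SAP} has $\Lambda_k^{(m)}$ in place of its square root. We follow the proof there, \cite[Eq.~(6)]{SAP}, which uses the square root. This is also what makes $Q$ a probability distribution.}
\[
\tau_{x^n}:=\sum_{(m,k):f(m,k)=x^n}\sqrt{\Lambda^{(m)}_k}\,\Tr_{A^n}\{\Omega_m\phi^{\otimes n}\}\sqrt{\Lambda^{(m)}_k},\qquad Q(x^n):=\Tr\tau_{x^n}.
\]
The error is $\Xi:=\sum_{x^n}\|\tau_{x^n}-Q(x^n)\calW_{x^n}\|_1\in[0,2]$. A rate $\sfR$ is achievable if there is a sequence of $(n,\Theta)$ protocols with $\limsup_n\frac1n\log\Theta\le\sfR$ and $\Xi\to0$. The infimum of the achievable rates is $\sfR^*$.
\end{definition}

For a distribution $P$ on $\sfX$, let $\sigma_P^{XRB}:=\sum_xP(x)\proj{x}\otimes\calW_x$. Define
\[
\calA:=\{P:\sigma_P^{RB}=\rho^{RB}\}\ \subseteq\ \calA_R:=\{P:\sigma_P^{R}=\rho^{R}\},\qquad
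\Rold:=\min_{P\in\calA}I(X;R|B)_{\sigma_P}.
\]
In this notation, \cite[Theorem 5]{SAP} states that $\sfR^*\le\Rold$.

\subsection{Inner and Outer Bounds}

\begin{theorem}[Inner Bound]\label{thm:inner}
Let $\omega^{VCRB}=\sum_vp(v)\proj{v}\otimes\omega_v^{CRB}$ be a state with $\omega^{RB}=\rho^{RB}$. For each $v$, let $\calD_v:CB\to XB$ be a channel with classical output $X$ such that $\calD_v(\omega_v)=\sigma_v$, where $\sigma_v:=\sigma_{P_v}$ for some distribution $P_v$. Put $\sigma:=\sum_vp(v)\proj{v}\otimes\sigma_v$. Then
\begin{equation}\label{eq:rate}
\sfR=I(VC;R|B)_\omega+[H(B)-H(B)_\sigma]^+
\end{equation}
is achievable in each of the following cases:
\begin{itemize}
\item[(a)] $H(CB|V)_\omega<\min\{H(B|V)_\omega,H(B|V)_\sigma\}$;
\item[(b)] $C$ is trivial and $H(B|V)_\omega<H(B|V)_\sigma$;
\item[(c)] $C$ is trivial, $V$ takes values in $\sfX$, and $\calD_v$ outputs $v$ and leaves $B$ unchanged.
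\end{itemize}
\end{theorem}
\begin{pf}See Section \ref{sec:inner}.\end{pf}

Case (c) is the theorem of \cite{SAP}. Both terms of \eqref{eq:rate} also appear in the converse.

\begin{theorem}[Outer Bound]\label{thm:outer}
If $\sfR$ is achievable, then some $P\in\calA_R$ has the following property. For every $\epsilon>0$ there are a state $\omega^{CRB}$ with $\omega^{RB}=\rho^{RB}$ and a channel $\calD:CB\to XB$ such that $\|\calD(\omega)-\sigma_P\|_1\le\epsilon$ and
\[
\sfR+\epsilon\ge I(C;R|B)_\omega+[H(B)-H(B)_{\sigma_P}]^+ .
\]
\end{theorem}
\begin{pf}See Section \ref{sec:outer}.\end{pf}

\subsection{Exact Rates}

\begin{definition}
A state on $RB$ is \emph{steerable} if it lies in $\calL(\rho^{RB})$, and $\calW$ is steerable if every $\calW_x$ is. The source is \emph{reference-complete} if $\Tr_B$ is injective on $\calL(\rho^{RB})$.
\end{definition}

The steerable states are those that a measurement on $A$ can prepare with positive probability. Every letter used by some $P\in\calA$ is steerable. Thus steerability excludes only letters that the theorem of \cite{SAP} cannot use.

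\begin{theorem}[Optimal Rate and Strong Converse]\label{thm:exact}
Let $\sfR_0:=\min_{P\in\calA_R}\{H(R|B)-H(R|BX)_{\sigma_P}\}$.
\begin{itemize}
\item[(i)] For every setup and every $0\le\sfR<\sfR_0$ there is $c>0$ such that, for all large $n$, every protocol with $\Theta\le2^{n\sfR}$ has $\Xi\ge2-2^{-cn}$. This holds even if Bob may apply arbitrary instruments.
\item[(ii)] If $\calA_R=\calA$, then $\sfR^*=\sfR_0=\Rold$. In particular, no rate is achievable if in addition $\calA$ is empty.
\item[(iii)] We have $\calA_R=\calA$ if the source is reference-complete and $\calW$ is steerable. We also have $\calA_R=\calA$ if $\calA\ne\emptyset$ and the states $\calW_x^R$ are linearly independent. Every full-rank source is reference-complete.
\end{itemize}
\end{theorem}
\begin{pf}See Section \ref{sec:exact}.\end{pf}

The next class lies at the opposite extreme from steerable channels.

\begin{definition}
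Let $\calK_\rho:=\Tr_B\calL(\rho^{RB})$ and $\calK_\calW:=\sum_x\Tr_B\calL(\calW_x)$, two linear spaces of operators on $R$. The setup is \emph{transversal} if $\calA_R\neq\emptyset$ and $\calK_\rho\cap\calK_\calW=\mathbb{C}\rho^R$.
\end{definition}

\begin{theorem}[Transversal Setups]\label{thm:trans}
For a transversal setup, let $h^*:=\min\{H(B),\max_{P\in\calA_R}H(B)_{\sigma_P}\}$. Then
\[
\sfR^*=\begin{cases}H(A)+H(AB)-h^*&\text{if }H(AB)<h^*,\\ +\infty&\text{if }H(AB)>h^*.\end{cases}
\]
\end{theorem}
\begin{pf}See Section \ref{sec:trans}.\end{pf}

We leave the case $H(AB)=h^*$ open. As an example, take a Bell-diagonal source with positive weights $q(x)$, so that $\ket\phi=\sum_x\sqrt{q(x)}\ket{x}^R\ket{\psi_x}^{AB}$. Let $\calW_x=\proj{x}\otimes\beta$ for a qubit state $\beta$. Section \ref{sec:trans} shows that this setup is transversal and that $\Rold=\infty$. Nevertheless $\sfR^*=1+H(q)-H(\beta)$ if $H(q)<H(\beta)$, while no rate is achievable if $H(q)>H(\beta)$. Hence neither the second term of \eqref{eq:rate} nor the entropy condition can be deleted from Theorem \ref{thm:inner}.

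\subsection{Strict Improvement for Steerable Channels}

\begin{theorem}\label{thm:gap}
Suppose that $I(A;R)>0$ and that one of the following holds:
\begin{itemize}
\item[(a)] the source is not reference-complete, and some steerable state $w$ has $H(B)_w>H(R)_w$;
\item[(b)] two steerable pure states have orthogonal marginals on $B$.
\end{itemize}
Then there is $c>0$ such that, for every $\epsilon>0$, some steerable channel with four letters satisfies $\sfR^*\le\epsilon$ and $c\le\Rold<\infty$. For this channel, $\calA$ consists of a single distribution, which has full support.
\end{theorem}

Call a source \emph{tight} if $\sfR^*=\Rold$ for every steerable channel.

\begin{corollary}\label{cor}
(i) A source $\sum_ap_a\proj{a}\otimes\rho_a^B$ with all $p_a>0$ is tight if and only if no two of the $\rho_a$ are orthogonal.

(ii) Let $\phi$ be Haar-random with $\dim R=\ell\le d_Ad_B$, so that the source has rank $\ell$ almost surely. If $\ell\ge d_A$, the source is almost surely reference-complete, and hence tight. If $2\le\ell<\min\{d_A,d_B\}$, the conclusion of Theorem \ref{thm:gap} holds almost surely.
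\end{corollary}
\begin{pf}Both results are proved in Section \ref{sec:gap}.\end{pf}

\section{Proof of Theorem \ref{thm:inner}}\label{sec:inner}

Put
\[
a:=H(CRB|V)_\omega,\qquad b:=H(CB|V)_\omega,\qquad r:=\min\{H(B),H(B)_\sigma\}-b .
\]
Then \eqref{eq:rate} reads $\sfR=H(RB)-a-r$. Fix $\delta>0$. In cases (a) and (b), take it so small that the assumed strict inequality holds with a margin larger than $4\delta$. Set
\[
\Theta:=\lceil2^{n(\sfR+9\delta)}\rceil,\qquad \bTheta:=\max\{1,\lfloor2^{n(r-6\delta)}\rfloor\},
\]
so that $\Theta\bTheta\ge\frac12 2^{n(H(RB)-a+3\delta)}$. For random operators, $\xi\approx\xi'$ means $\EE\|\xi-\xi'\|_1\to0$ as $n\to\infty$. Typical projectors are those of Lemma \ref{lem:typ}. By symmetry, the expectations below do not depend on the message $m$.

\medskip\noindent\textbf{Codebook Design}: A codeword is a pair $(v^n,g)$. The sequence $v^n$ has law $p^n$, and $\ket g$ is an independent vector on $C^n$ with independent standard complex Gaussian entries. If $C$ is trivial, we take $g=1$. To the codeword we associate the positive operator
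\[
\xi:=\bra{g}\omega_{v^n}\ket{g}\quad\text{on }R^nB^n,\qquad \EE\xi=(\rho^{RB})^{\otimes n}.
\]
Although $C^n$ has been projected out, Bob can rebuild it once he knows the codeword.

\begin{proposition}\label{prop:codeword}
There is an isometry $U:B^n\to C^nB^n$, depending on the codeword, such that $U\xi U^\dagger\approx\omega_{v^n}$.
\end{proposition}
\begin{pf}See Appendix \ref{app:codeword}.\end{pf}

In particular, $\EE|\Tr\xi-1|\to0$, so the state $\hat\xi:=\xi/\Tr\xi$ satisfies $\hat\xi\approx\xi$. Draw independent codewords indexed by $(m,k)\in[\Theta]\times[\bTheta]$, and put $\beta_m:=\bTheta^{-1}\sum_k\hat\xi_{m,k}$.

\medskip\noindent\textbf{Construction of Encoding POVM}: We need two estimates for random averages.

\begin{proposition}\label{prop:avg}
Let $\mu$ be a state, and let $(\eta_j,\eta_j')$, $j\in[N]$, be i.i.d.\ pairs of positive operators with $\EE\eta_j=\mu^{\otimes n}$, $\eta_j\approx\eta'_j$, $\Tr\eta'_j\le1$ and $\eta_j'\le2^{-n(h-\delta)}I$. Then $\bar\eta:=N^{-1}\sum_j\eta_j$ satisfies
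\begin{align}
\EE\|\bar\eta-\mu^{\otimes n}\|_1&\le\big(2^{n(H(\mu)-h+2\delta)}/N\big)^{1/2}+o(1),\label{eq:cover}\\
\EE\max_G\Tr\{G\bar\eta\}&\le d\,2^{-n(H(\mu)-\delta)}+\big(d\,2^{-n(h-\delta)}/N\big)^{1/2}+o(1).\label{eq:spread}
\end{align}
The maximum is over projectors of rank at most $d$, and the $o(1)$ terms do not depend on $N$ or $d$.
\end{proposition}
\begin{pf}See Appendix \ref{app:avg}.\end{pf}

Let $\Pi_{CRB}$ be the typical projector of $\omega_{v^n}$. Since $\xi=U^\dagger(U\xi U^\dagger)U$, Proposition \ref{prop:codeword} gives $\xi\approx U^\dagger\Pi_{CRB}\,\omega_{v^n}\Pi_{CRB}U$. So \eqref{eq:cover} applies with $h=a$ and $N=\Theta\bTheta$, and yields $\Theta^{-1}\sum_m\beta_m\approx(\rho^{RB})^{\otimes n}$.

Purify $\Theta^{-1}\sum_m\proj{m}^M\otimes\beta_m$ with a large auxiliary system. By Lemma \ref{lem:uhl}, an isometry on $A^n$ takes $\ket\phi^{\otimes n}$ to a vector whose expected distance from this purification vanishes. Applying this isometry and measuring $M$ defines a POVM $\{\Omega_m\}$ with
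\begin{equation}\label{eq:enc}
\sum_m\proj m\otimes\Tr_{A^n}\{\Omega_m\phi^{\otimes n}\}\approx\frac1\Theta\sum_m\proj m\otimes\beta_m .
\end{equation}

\medskip\noindent\textbf{Construction of Decoding POVM}: We first build an instrument and then replace it by a POVM.

\noindent\textbf{Step 1. Finding the codeword.} For each codeword, let $\Pi_{CB}$ be the typical projector of $\omega^{CB}_{v^n}$, and let $G$ project onto the range of $U^\dagger\Pi_{CB}$. As above, $\xi^B\approx U^\dagger\Pi_{CB}\,\omega_{v^n}^{CB}\Pi_{CB}U$. Hence
\begin{equation}\label{eq:G}
\Tr G\le2^{n(b+\delta)},\qquad\EE\Tr\{(I-G)\xi^B\}\to0 .
\end{equation}
Let $\Pi$ be the typical projector of $(\rho^B)^{\otimes n}$. Lemma \ref{lem:gentle} and the Cauchy--Schwarz inequality give $\Pi\xi^B\Pi\approx\xi^B$.

Fix $m$, and put $S_k:=\Pi G_{m,k}\Pi$, $S:=\sum_kS_k$ and $L_k:=S^{-1/2}S_kS^{-1/2}$. Add $I-\sum_kL_k$ to $L_1$ to obtain a POVM. By Lemma \ref{lem:HN} and the independence of the codewords,
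\[
\EE\Tr\{(I-L_k)\xi_{m,k}^B\}\le o(1)+4(\bTheta-1)2^{n(b+\delta)}2^{-n(H(B)-\delta)}\le o(1)+4\cdot2^{-4n\delta},
\]
uniformly in $k$.

\noindent\textbf{Step 2. Producing the posterior states.} Define the instrument
\[
\calI_m(\cdot):=\sum_k\calD_{v^n(m,k)}\Big(U_{m,k}\sqrt{L_k}\,(\cdot)\sqrt{L_k}\,U_{m,k}^\dagger\Big)
\]
from $B^n$ to $X^nB^n$. Step 1, Lemma \ref{lem:gentle} and Proposition \ref{prop:codeword} give
\begin{equation}\label{eq:dec}
\calI_m(\beta_m)\approx\frac1\bTheta\sum_k\sigma_{v^n(m,k)} .
\end{equation}
In case (c), $\calI_m$ is already an allowed decoder, with $\Lambda_k^{(m)}=L_k$ and $f(m,k)=v^n(m,k)$.

\noindent\textbf{Step 3. Replacing the instrument by a POVM.} In cases (a) and (b) we use the following one-shot result.

\begin{proposition}\label{prop:luders}
Let $\beta^{RB}$ be a state, $\calI:B\to XB$ an instrument, and $\beta'$ the $B$-marginal of $\calI(\beta)$. Let $d\ge1$ and $\gamma\in(0,1)$. Suppose that
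\begin{itemize}
\item some projector $G$ of rank at most $d$ satisfies $\Tr\{(I-G)\beta^B\}\le\epsilon_1$;
\item every projector $G'$ of rank at most $d/\gamma^2$ satisfies $\Tr\{G'\beta'\}\le\epsilon_2$.
\end{itemize}
Then there are a finite POVM $\{\Lambda_k\}$ on $B$ and a map $f$ such that
\[
\Big\|\sum_k\proj{f(k)}\otimes\sqrt{\Lambda_k}\,\beta\sqrt{\Lambda_k}-\calI(\beta)\Big\|_1\le4\big(\sqrt{\epsilon_1}+\sqrt{\epsilon_2}+6\gamma^{1/4}\big).
\]
\end{proposition}
\begin{pf}See Appendix \ref{app:luders}.\end{pf}

Apply this to $\beta_m$ and $\calI_m$ with $d=\bTheta2^{n(b+\delta)}$, $\gamma=2^{-n\delta}$, and the smallest valid $\epsilon_1,\epsilon_2$. Projecting onto the sum of the ranges of the $G_{m,k}$ and using \eqref{eq:G} shows that $\EE\epsilon_1\to0$.

The states $\sigma^B_{v^n(m,k)}$ are i.i.d.\ with mean $(\sigma^B)^{\otimes n}$. Their typical truncations satisfy the hypotheses of Proposition \ref{prop:avg} with $h=H(B|V)_\sigma$. By \eqref{eq:dec} and \eqref{eq:spread},
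\[
\EE\epsilon_2\le\bTheta\,2^{n(b+4\delta-H(B)_\sigma)}+2^{n(b+4\delta-H(B|V)_\sigma)/2}+o(1).
\]
This tends to zero because $b+4\delta<H(B|V)_\sigma\le H(B)_\sigma$ and $\bTheta\le\max\{1,2^{n(H(B)_\sigma-b-6\delta)}\}$. By Jensen's inequality, \eqref{eq:dec} remains true when $\calI_m$ is replaced by the resulting POVM and decoding map.

\medskip\noindent\textbf{Error Analysis}: By \eqref{eq:enc}, \eqref{eq:dec} and Step 3,
\[
\sum_{x^n}\proj{x^n}\otimes\tau_{x^n}\approx\frac1{\Theta\bTheta}\sum_{m,k}\sigma_{v^n(m,k)}=\sum_{x^n}Q'(x^n)\proj{x^n}\otimes\calW_{x^n},
\]
where $Q'$ is a distribution that depends on the codebook. Tracing out $R^nB^n$ gives $\EE\|Q-Q'\|_1\to0$, and therefore $\EE\,\Xi\to0$. So some sequence of codebooks has vanishing error at rate $\sfR+9\delta$. Letting $\delta$ tend to zero slowly proves the theorem.

\section{Proof of Theorem \ref{thm:outer}}\label{sec:outer}

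Take a sequence of protocols achieving $\sfR$. Let $\alpha^{MR^nB^n}$ be the state after Alice's measurement. Let $T$ be uniform on $[n]$ and independent of everything else, and let $\bar\tau$ be the state of $X_TR_TB_T$ after decoding. If $P_n$ is its $X$-marginal, then $\|\bar\tau-\sigma_{P_n}\|_1\le\Xi$. Pass to a subsequence on which $P_n\to P$. Since $\bar\tau^R=\rho^R$, we have $P\in\calA_R$.

\noindent\textbf{Step 1. The entropy of the side information.} For each $m$, the channel with Kraus operators $\sqrt{\Lambda_k^{(m)}}$ is unital, so it does not decrease entropy. By concavity and subadditivity, $H(B^n|M)_\alpha\le nH(B)_{\bar\tau}$. We also have $H(B^n|M)_\alpha\le nH(B)$. Hence
\begin{equation}\label{eq:unital}
H(B^n|M)_\alpha\le n\min\{H(B),H(B)_{\sigma_P}\}+o(n).
\end{equation}

\noindent\textbf{Step 2. The auxiliary system.} Let $C:=(T,M,R^{T-1},(B_i)_{i\ne T})$, and let $\omega$ be the state of $CR_TB_T$ before decoding. Then $\omega^{RB}=\rho^{RB}$. Running the decoder and keeping $X_TB_T$ is a channel $\calD$ on $CB$ with $\calD(\omega)=\bar\tau\to\sigma_P$. By the chain rule,
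\[
I(M;R^n|B^n)_\alpha=nH(R|B)-\sum_iH(R_i|MB^nR^{i-1})_\alpha=nI(C;R|B)_\omega .
\]
Combining this with \eqref{eq:unital} gives
\[
\log\Theta\ge I(M;R^n|B^n)_\alpha+I(M;B^n)_\alpha\ge nI(C;R|B)_\omega+n[H(B)-H(B)_{\sigma_P}]^+-o(n).
\]
Taking $n$ large in the subsequence proves the theorem.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

\noindent\textbf{Strong Converse}: We construct tests $0\le Y_{x^n}\le I$ that accept $\calW_{x^n}$ and reject the output of every protocol. Call a quantity \emph{negligible} if it decays exponentially in $n$, uniformly in $x^n$ and the protocol. Choose $\delta>0$ with $\sfR+6\delta<\sfR_0$, and let
\[
\calB:=\{P:H(R|B)-H(R|BX)_{\sigma_P}\le\sfR+6\delta\}.
\]
The constraint is affine in $P$. Thus $\calB$ is compact and convex, and it is disjoint from $\calA_R$.

\noindent\textbf{Step 1. Sequences with type in $\calB$.} Assume $\calB\ne\emptyset$, as otherwise there are no such sequences. By separation, some Hermitian operator $O$ on $R$ has $\Tr\{O\rho^R\}=0$ and $\Tr\{O\sigma_P^R\}\ge1$ for all $P\in\calB$. Let $Y_0$ be the spectral projector of $\frac1n\sum_iO^{R_i}$ for eigenvalues at least $1/2$. Take $Y_{x^n}:=Y_0$ for all these sequences.

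By Hoeffding's inequality, $1-\Tr\{Y_0\calW_{x^n}\}$ and $\Tr\{Y_0(\rho^R)^{\otimes n}\}$ are negligible. Since $\sum_{x^n}\tau^R_{x^n}=(\rho^R)^{\otimes n}$, the sum of $\Tr\{Y_0\tau_{x^n}\}$ over these sequences is negligible too.

\noindent\textbf{Step 2. The test for the other sequences.} Let $x^n$ have type $P\notin\calB$, and put $h:=H(R|BX)_{\sigma_P}$. Let $\Pi$ be the typical projector of $\calW_{x^n}$. Let $G$ be the spectral projector of $\Tr_{R^n}\Pi$ for eigenvalues at most $2^{n(h+3\delta)}$. Then
\[
\Tr(I-G)\le2^{-n(h+3\delta)}\Tr\Pi\le2^{n(H(B|X)_{\sigma_P}-2\delta)} .
\]
The typical eigenvalues of $\calW^B_{x^n}$ are at most $2^{-n(H(B|X)_{\sigma_P}-\delta)}$, so $\Tr\{(I-G)\calW^B_{x^n}\}$ is negligible. Take $Y_{x^n}:=G\Pi G$. By Lemma \ref{lem:gentle}, $1-\Tr\{Y_{x^n}\calW_{x^n}\}$ is negligible. Moreover, since $P\notin\calB$,
\begin{equation}\label{eq:test}
\Tr_{R^n}Y_{x^n}\le2^{n(h+3\delta)}I\le2^{n(H(R|B)-\sfR-3\delta)}I .
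\end{equation}

\noindent\textbf{Step 3. Bounding the acceptance probability.} Let $\Pi_B$ and $\Pi_{RB}$ be the typical projectors of $(\rho^B)^{\otimes n}$ and $(\rho^{RB})^{\otimes n}$. The vector $\ket{\tilde\phi}:=\Pi_B\Pi_{RB}\ket\phi^{\otimes n}$ is at negligible distance from $\ket\phi^{\otimes n}$. For every $m$,
\[
\Tr_{A^n}\{\Omega_m\tilde\phi\}\le\tilde\phi^{R^nB^n}\le2^{-n(H(RB)-\delta)}\,I^{R^n}\otimes\Pi_B .
\]
Let $\{\calD_{x^n|m}\}_{x^n}$ be Bob's instrument for message $m$. On input $\tilde\phi$, the protocol produces operators
\[
\tilde\tau_{x^n}\le2^{-n(H(RB)-\delta)}\,I^{R^n}\otimes\sum_m\calD_{x^n|m}(\Pi_B).
\]
We have $\sum_{x^n,m}\Tr\calD_{x^n|m}(\Pi_B)=\Theta\Tr\Pi_B\le2^{n(\sfR+H(B)+\delta)}$. By \eqref{eq:test}, the sum of $\Tr\{Y_{x^n}\tilde\tau_{x^n}\}$ over the sequences of Step 2 is at most $2^{-n\delta}$. Replacing $\tilde\phi$ by $\phi^{\otimes n}$ changes this sum negligibly. Finally,
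\[
\frac\Xi2\ge\sum_{x^n}Q(x^n)\Tr\{Y_{x^n}\calW_{x^n}\}-\sum_{x^n}\Tr\{Y_{x^n}\tau_{x^n}\},
\]
and the right side differs negligibly from $1$. This proves (i).

\medskip\noindent\textbf{Matching the Inner Bound}: For $P\in\calA$ we have $H(R|B)-H(R|BX)_{\sigma_P}=I(X;R|B)_{\sigma_P}$. So $\calA_R=\calA$ implies $\sfR_0=\Rold$. Part (i) and Theorem \ref{thm:inner}(c) now give (ii).

For (iii), if $\calW$ is steerable, then $\sigma_P^{RB}-\rho^{RB}\in\calL(\rho^{RB})$. For a reference-complete source, this difference vanishes as soon as its $R$-marginal does, so $\calA_R=\calA$. If the $\calW_x^R$ are linearly independent, then $\calA_R$ has at most one element, so it equals $\calA$ whenever $\calA\ne\emptyset$.

For the last claim, define $\calJ(Z):=\Tr_{AB}\{Z\phi\}$ for operators $Z$ on $AB$. Up to a transpose and an isometry, $\calJ(Z)$ equals $\sqrt{\rho^{AB}}Z\sqrt{\rho^{AB}}$. By the Schmidt decomposition, $\calL(\rho^{RB})$ consists of the operators $\Tr_A\{Y^A\phi\}$, whose $R$-marginals are $\calJ(Y\otimes I)$. Hence the source is reference-complete whenever
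\begin{equation}\label{eq:inj}
Y\mapsto\calJ(Y\otimes I)\quad\text{is injective.}
\end{equation}
For a full-rank source, $\calJ$ itself is injective. This proves (iii).

\medskip\noindent\textbf{Remark}: Steerability cannot be dropped for full-rank sources with $d_B\ge2$. Add to $\calW$ the states obtained when Bob measures $\rho^{RB}$ in a basis $\{\ket j\}$. Their $R$-marginals are proportional to $\calJ(I\otimes\proj j)$, so they are not steerable and $\Rold$ is unchanged. Yet Bob can now meet the error criterion at rate zero.

\section{Proof of Theorem \ref{thm:trans}}\label{sec:trans}

\noindent\textbf{Achievability}: Assume $H(AB)<h^*$, and let $P\in\calA_R$ maximize $H(B)_{\sigma_P}$. Since $\phi$ purifies $\rho^R=\sigma_P^R$, some channel $AB\to XB$ maps $\phi$ to $\sigma_P$. We may dephase its output $X$. Apply Theorem \ref{thm:inner} with $V$ trivial, $C=A$ and $\omega=\phi$. Condition (a) is exactly $H(AB)<h^*$, and the rate is
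\[
I(A;R|B)+H(B)-h^*=H(A)+H(AB)-h^* .
\]

\noindent\textbf{Converse}: Take protocols achieving a finite rate, with the notation of Section \ref{sec:outer}. Let Alice measure with the operators $\sqrt{\Omega_m}$ and keep $A^n$. This extends $\alpha$ to a state on $MA^nR^nB^n$ that is pure given $M$. Put $E:=(T,M,A^n,R^{T-1})$, and let $\mu^{ER}$ be the state of $ER_T$. Decoding does not change $\mu$.

\noindent\textbf{Step 1. Alice is decoupled from the reference.} For $0\le Y\le I$ on $E$, let $\mu_Y:=\Tr_E\{Y\mu\}$. Evaluated before decoding, $\mu_Y$ is the marginal of an operator between $0$ and $\rho^{RB}$. So $\mu_Y\in\calK_\rho$.

Evaluated after decoding, $\mu_Y$ is the marginal of an operator $\tau_Y$ on $XRB$ with $0\le\tau_Y\le\bar\tau$. Let $\Pi_\calW$ project onto the support of $\sum_x\proj x\otimes\calW_x$. Then $\Tr\{(I-\Pi_\calW)\tau_Y\}\le\Xi$ and $\Tr_{XB}\{\Pi_\calW\tau_Y\Pi_\calW\}\in\calK_\calW$. By Lemma \ref{lem:gentle}, $\mu_Y$ is within $2\sqrt\Xi$ of $\calK_\calW$ in trace norm.

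On the finite-dimensional space $\calK_\rho$, consider the seminorms $\operatorname{dist}(Z,\calK_\calW)$ and $\|Z-(\Tr Z)\rho^R\|_1$. By transversality both have kernel $\mathbb C\rho^R$, so they are equivalent. Hence, for a constant $c$ depending only on the setup,
\[
\|\Tr_E\{Y(\mu^{ER}-\mu^E\otimes\rho^R)\}\|_1\le c\sqrt\Xi\qquad\text{for all }0\le Y\le I .
\]
Write $\mu^{ER}-\mu^E\otimes\rho^R=\sum_jZ_j\otimes O_j$, where $\{O_j\}$ is a fixed Hermitian orthonormal basis of the operators on $R$. Each $Z_j$ is Hermitian and has $|\Tr\{YZ_j\}|\le c\sqrt\Xi$ for all such $Y$. Thus $\|Z_j\|_1\le2c\sqrt\Xi$, and $\|\mu^{ER}-\mu^E\otimes\rho^R\|_1\to0$. Lemma \ref{lem:AF} and the chain rule give
\[
H(R^n|MA^n)_\alpha=nH(R|E)_\mu=nH(R)-o(n)=nH(AB)-o(n).
\]

\noindent\textbf{Step 2. The entropy balance.} Since $\alpha$ is pure given $M$,
\[
H(B^n|M)_\alpha=H(A^nR^n|M)_\alpha=H(A^n|M)_\alpha+nH(AB)-o(n).
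\]
Together with \eqref{eq:unital}, this gives $0\le H(A^n|M)_\alpha\le n(h^*-H(AB))+o(n)$. So no rate is achievable if $H(AB)>h^*$. Otherwise,
\[
\log\Theta\ge I(M;R^nB^n)_\alpha=nH(A)-H(A^n|M)_\alpha\ge n\big(H(A)+H(AB)-h^*\big)-o(n),
\]
which proves the theorem.

\medskip\noindent\textbf{Examples}: Let $\rho^{AB}$ have full rank with $2\le d_A\le d_B$. Let $\{\ket{\psi_x}\}$ be any orthonormal basis of $AB$ that contains a vector of Schmidt rank $d_A$. Take $\calW_x\propto\calJ(\psi_x)\otimes\beta_x$ for arbitrary states $\beta_x$. Since $\sum_x\calJ(\psi_x)=\rho^R$, the set $\calA_R$ is non-empty. Each $\calJ(\psi_x)$ has rank one, so $\calK_\calW=\calJ(\operatorname{span}\{\psi_x\})$.

As $\calJ$ is injective, an element of $\calK_\rho\cap\calK_\calW$ has the form $\calJ(Y\otimes I)$ with $Y\otimes I$ diagonal in this basis. An eigenvector of Schmidt rank $d_A$ forces $Y\propto I$. So the setup is transversal. No $\calW_x$ is steerable, because its pure $R$-marginal would then equal $\rho^R$. Hence $\calA=\emptyset$. The Bell-diagonal example is a special case.

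\section{Proof of Theorem \ref{thm:gap} and Corollary \ref{cor}}\label{sec:gap}

Write $\rho$ for $\rho^{RB}$, and let $\calL_0$ be the real space of traceless Hermitian elements of $\calL(\rho)$. Since $I(A;R)>0$, the rank of $\rho$ is at least two, and $\dim\calL_0\ge3$.

\noindent\textbf{Step 1. A pair of steerable states.} We choose steerable states $w$ and $w'=w+\Delta$ such that $\Delta$ and $\rho-w$ are linearly independent.

In case (a), the kernel of $\Tr_B$ on $\calL(\rho)$ is closed under adjoints, so it contains a non-zero $\Delta\in\calL_0$. Perturb the given $w$ so that it is positive definite on the support of $\rho$ and $\rho-w\notin\mathbb R\Delta$, while keeping $H(B)_w>H(R)_w$. Then scale $\Delta$ down until $w'\ge0$ and $H(B)_{w'}>H(R)_w$.

In case (b), let $\ket{\psi_0},\ket{\psi_1}$ be the two states, and let $G$ project onto the support of $\psi_0^B$. Choose a state $w$ on their span with $\bra{\psi_0}w\ket{\psi_1}\ne0$ and $\bra{\psi_0}w\ket{\psi_0}\ne\bra{\psi_0}\rho\ket{\psi_0}$. Put $w':=GwG+(I-G)w(I-G)$. This is the diagonal part of $w$ in the basis $\psi_0,\psi_1$, so the required independence holds.

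\noindent\textbf{Step 2. An ensemble with positive rate.} For small $\Gamma\in\calL_0$, let $I_\Gamma$ be the value of $I(X;R|B)$ for the uniform ensemble $\{\rho+\Gamma,\rho-\Gamma\}$. Then
\[
I_\Gamma=\frac12\sum_\pm\big[D(\rho\pm\Gamma\|\rho)-D(\rho^B\pm\Gamma^B\|\rho^B)\big],
\]
and both terms are non-negative. Let $\mathcal P$ be the channel of Lemma \ref{lem:petz}. If $I_\Gamma=0$, then $\Gamma$ lies in the subspace $\calL_1:=\{\Gamma\in\calL_0:\mathcal P(\Gamma^B)=\Gamma\}$.

This subspace is proper. Otherwise $\mathcal P\circ\Tr_R$ is the identity on $\calL(\rho)$, so $\mathcal P(\rho^{AB})=\phi$. Data processing then gives $I(A;R)=I(A;R|B)=0$, a contradiction. A real vector space is not the union of two proper subspaces. We may therefore fix $\Gamma$ outside both $\calL_1$ and $\operatorname{span}\{\Delta,\rho-w\}$, with $\rho\pm\Gamma$ positive definite on the support of $\rho$.

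\noindent\textbf{Step 3. The posterior channel.} For small $\theta>0$, define the steerable states
\[
\calW_0:=\frac{\rho-\theta w}{1-\theta},\qquad\calW_1:=w',\qquad\calW_\pm:=\rho\pm\Gamma-\theta(\calW_0+\calW_1-2\rho).
\]
The operators $\calW_0-\rho$, $\calW_1-\rho$ and $\Gamma$ are linearly independent. Comparing their coefficients shows that $\calA$ has exactly one element, namely
\[
P(0)=P(1)=\frac\theta{1+2\theta},\qquad P(+)=P(-)=\frac1{2(1+2\theta)} .
\]
By continuity, $\Rold\to I_\Gamma>0$ as $\theta\to0$.

\noindent\textbf{Step 4. Protocols with small rate.} In case (a), apply Theorem \ref{thm:inner} with $p(0)=1-\theta$ and $p(1)=\theta$. Let $\omega_0:=\proj0^C\otimes\calW_0$, and let $\omega_1$ be a purification of $w$. The channel $\calD_0$ discards $C$ and outputs the letter $0$. The channel $\calD_1$ maps $\omega_1$ to $\proj1\otimes w'$; it exists because $w$ and $w'$ have the same $R$-marginal.

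The three entropies $H(CB|V)_\omega$, $H(B|V)_\omega$ and $H(B|V)_\sigma$ have the same contribution from $v=0$. Their contributions from $v=1$ are $\theta H(R)_w$, $\theta H(B)_w$ and $\theta H(B)_{w'}$. So condition (a) of Theorem \ref{thm:inner} holds. The rate \eqref{eq:rate} is continuous in $\theta$ and vanishes at $\theta=0$.

In case (b), Alice measures each copy with a POVM that realizes the decomposition $\rho=(1-\theta)\calW_0+\theta w$. She sends the outcomes with vanishing error probability at a rate equal to the binary entropy of $\theta$. Bob outputs this sequence, and measures $\{G,I-G\}$ wherever the outcome is $1$. This turns $w$ into $\calW_1$, so $\Xi\to0$.

In both cases $\sfR^*\to0$ as $\theta\to0$. Theorem \ref{thm:gap} follows with $c=I_\Gamma/2$.

\medskip\noindent\textbf{Classical Sources}: For the source in Corollary \ref{cor}(i),
\[
\sqrt{\rho^{AB}}(Y\otimes I)\sqrt{\rho^{AB}}=\sum_{a,a'}Y_{aa'}\sqrt{p_ap_{a'}}\,\ket a\bra{a'}\otimes\sqrt{\rho_a}\sqrt{\rho_{a'}} .
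\]
If no two $\rho_a$ are orthogonal, then \eqref{eq:inj} holds and Theorem \ref{thm:exact} applies. If two are orthogonal, the corresponding vectors $\langle a|\phi\rangle$, once normalized, satisfy condition (b) of Theorem \ref{thm:gap}. In that case also $I(A;R)=2H(A)-I(A;B)\ge H(A)>0$.

\medskip\noindent\textbf{Generic Sources}: A non-zero homogeneous polynomial in the real and imaginary parts of $\ket\phi$ is almost surely non-zero. If $\ell\ge d_A$, the map in \eqref{eq:inj} is injective at $\ket\phi\propto\sum_a\ket a^R\ket a^A\ket0^B$. Its minors are such polynomials, so it is injective almost surely.

Now let $2\le\ell<\min\{d_A,d_B\}$. By the same principle, the following hold almost surely.
\begin{itemize}
\item The rank of $\rho^{RB}$ is $\min\{d_A,\ell d_B\}>\ell$. By counting dimensions, the source is not reference-complete.
\item The rank of $\rho^B$ is $\min\{d_B,\ell d_A\}>\ell$.
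\item The steerable vector $\ket\psi\propto\bra0^A\ket\phi$ has Schmidt rank $\ell$.
\item $I(A;R)>0$, since $\langle\phi|\phi\rangle\phi^{RA}-\phi^R\otimes\phi^A$ does not vanish identically.
\end{itemize}
Following \cite{Siddhu,SD}, put $w_t:=(1-t)\psi+t\rho$. Since $\psi^R$ is invertible, $H(R)_{w_t}=H(R)_\psi+O(t)$. Expanding the entropy of a mixture in relative entropies gives
\[
H(B)_{w_t}\ge(1-t)H(B)_\psi+tD(\rho^B\|w_t^B).
\]
The support of $\rho^B$ is not contained in that of $\psi^B$. By lower semicontinuity, $D(\rho^B\|w_t^B)\to\infty$ as $t\to0$. As $H(B)_\psi=H(R)_\psi$, we get $H(B)_{w_t}>H(R)_{w_t}$ for small $t>0$. Thus condition (a) of Theorem \ref{thm:gap} holds, and the corollary is proved.

\appendix

\subsection{Useful Lemmas}

\begin{lemma}[Typical Projectors]\label{lem:typ}
Let $\{\mu_v\}$ be a finite family of states, $\delta>0$, and $h:=\frac1n\sum_iH(\mu_{v_i})$. Let $\Pi$ be the spectral projector of $\mu_{v^n}$ for the interval $[2^{-n(h+\delta)},2^{-n(h-\delta)}]$. Then $\Tr\Pi\le2^{n(h+\delta)}$, and $\Tr\{(I-\Pi)\mu_{v^n}\}$ decays exponentially, uniformly in $v^n$. For random $v^n\sim p^n$ we use $h:=\sum_vp(v)H(\mu_v)$ instead. The rank bound still holds, and $\EE\Tr\{(I-\Pi)\mu_{v^n}\}\to0$.
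\end{lemma}
Both tail bounds are Hoeffding's inequality applied to the logarithms of the non-zero eigenvalues.

\begin{lemma}[Gentle Measurement \cite{Book}]\label{lem:gentle}
For $\xi\ge0$ and $0\le\Lambda\le I$, $\|\xi-\sqrt\Lambda\,\xi\sqrt\Lambda\|_1\le2\sqrt{\Tr\xi\cdot\Tr\{(I-\Lambda)\xi\}}$.
\end{lemma}

\begin{lemma}[Uhlmann's Theorem with the Powers--St\o rmer Inequality \cite{Book,PS}]\label{lem:uhl}
Let $\ket y^{FS}$ and $\ket z^{FS'}$ be vectors, not necessarily normalized, with $\dim S\le\dim S'$. Then some isometry $U:S\to S'$ satisfies $\|U\ket y-\ket z\|^2\le\|y^F-z^F\|_1$.
\end{lemma}
We pass from vectors to operators by
\begin{equation}\label{eq:vec}
\big\|\proj y-\proj z\big\|_1\le(\|y\|+\|z\|)\,\|y-z\| .
\end{equation}

\begin{lemma}[Hayashi--Nagaoka \cite{HN}]\label{lem:HN}
For $0\le S\le I$ and $S'\ge0$, $I-(S+S')^{-1/2}S(S+S')^{-1/2}\le2(I-S)+4S'$, with inverses taken on the support.
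\end{lemma}

\begin{lemma}[Alicki--Fannes \cite{AF}]\label{lem:AF}
For fixed $\dim R$, the entropy $H(R|E)$ is uniformly continuous in trace norm, with a modulus that does not depend on $\dim E$.
\end{lemma}

\begin{lemma}[Petz \cite{Petz}]\label{lem:petz}
For every state $\rho^{RB}$ there is a channel $\mathcal P:B\to RB$ such that $\mathcal P(\mu^B)=\mu^{RB}$ for all states $\mu\in\calL(\rho^{RB})$ with $D(\mu^{RB}\|\rho^{RB})=D(\mu^B\|\rho^B)$.
\end{lemma}

\subsection{Proof of Proposition \ref{prop:codeword}}\label{app:codeword}

If $C$ is trivial, take $U=I$. Otherwise case (a) holds. Purify each $\omega_v$ with a system $E$, and put $F:=RE$, so that $H(F|V)_\omega=b$. Let $\Pi_B$ and $\Pi_F$ be the typical projectors of $\omega_{v^n}^B$ and $\omega_{v^n}^F$. Define
\[
\ket{\tilde\omega}:=\Pi_B\Pi_F\ket{\omega_{v^n}},\qquad\ket\xi:=\langle g|\omega_{v^n}\rangle,\qquad\ket{\tilde\xi}:=\langle g|\tilde\omega\rangle .
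\]
The vector $\ket\xi$ purifies the operator $\xi$. Since $\EE\proj g=I$,
\[
\EE\|\ket\xi-\ket{\tilde\xi}\|^2=\EE\|\ket{\omega_{v^n}}-\ket{\tilde\omega}\|^2\to0 .
\]
By \eqref{eq:vec} and the Cauchy--Schwarz inequality, $\xi^F\approx\tilde\xi^F$ and $\tilde\omega^F\approx\omega_{v^n}^F$. Next,
\[
\tilde\xi^F-\tilde\omega^F=\sum_{i,j}(\bar g_ig_j-\delta_{ij})\bra i\tilde\omega^{CF}\ket j ,
\]
and the random variables $\bar g_ig_j-\delta_{ij}$ are orthonormal. Therefore
\[
\EE_g\|\tilde\xi^F-\tilde\omega^F\|_2^2=\Tr(\tilde\omega^{CF})^2=\Tr(\tilde\omega^B)^2\le2^{-n(H(B|V)_\omega-\delta)},
\]
where the last step uses $\tilde\omega^B\le\Pi_B\omega^B_{v^n}\Pi_B$. Both $\tilde\xi^F$ and $\tilde\omega^F$ are supported in the range of $\Pi_F$, of dimension at most $2^{n(b+\delta)}$. Hence
\[
\EE\|\tilde\xi^F-\tilde\omega^F\|_1\le2^{-n(H(B|V)_\omega-b-2\delta)/2}\to0 .
\]
Thus $\xi^F\approx\omega^F_{v^n}$. Lemma \ref{lem:uhl} gives $U$ with $\EE\|U\ket\xi-\ket{\omega_{v^n}}\|^2\to0$. Applying \eqref{eq:vec} and tracing out $E^n$ proves the claim.

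\subsection{Proof of Proposition \ref{prop:avg}}\label{app:avg}

Let $\Pi$ be the typical projector of $\mu^{\otimes n}$. By Lemma \ref{lem:gentle} and the Cauchy--Schwarz inequality, $\eta_j\approx\Pi\eta_j\Pi\approx\Pi\eta'_j\Pi$. Also $\|\EE\eta'_j-\mu^{\otimes n}\|_1\to0$. Hence, uniformly in $N$,
\[
\bar\eta\approx\Pi\mu^{\otimes n}\Pi+Z,\qquad Z:=\frac1N\sum_j\Pi(\eta_j'-\EE\eta_j')\Pi .
\]
Independence gives $\EE\|Z\|_2^2\le\EE\Tr(\eta_1')^2/N\le2^{-n(h-\delta)}/N$. Now \eqref{eq:cover} follows from $\|Z\|_1\le\sqrt{\Tr\Pi}\,\|Z\|_2$. For \eqref{eq:spread}, use $\Pi\mu^{\otimes n}\Pi\le2^{-n(H(\mu)-\delta)}I$ and $\Tr\{GZ\}\le\sqrt d\,\|Z\|_2$.

\subsection{Proof of Proposition \ref{prop:luders}}\label{app:luders}

Write $\calI(\cdot)=\sum_j\proj{x_j}\otimes N_j(\cdot)N_j^\dagger$ with $\sum_jN_j^\dagger N_j=I$.

\noindent\textbf{Step 1. Truncation.} Put $\lambda:=\gamma/d$. Let $\Pi$ be the spectral projector of $\beta^B$ for eigenvalues at least $\lambda$, and $\Pi'$ that of $\beta'$ for eigenvalues at most $\gamma\lambda$. The operator $(I-\Pi)\beta^B$ is bounded by both $\lambda I$ and $\beta^B$. Splitting its trace with $G$ and $I-G$ gives the first bound below. The second holds because $I-\Pi'$ has rank at most $1/(\gamma\lambda)=d/\gamma^2$:
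\begin{equation}\label{eq:tails}
\Tr\{(I-\Pi)\beta^B\}\le\gamma+\epsilon_1,\qquad\Tr\{(I-\Pi')\beta'\}\le\epsilon_2 .
\end{equation}
Let $K_j:=\Pi'N_j\Pi$. Since $\Pi\le\beta^B/\lambda$,
\begin{equation}\label{eq:subunital}
\sum_jK_j^\dagger K_j\le I,\qquad\sum_jK_jK_j^\dagger\le\lambda^{-1}\Pi'\beta'\Pi'\le\gamma I .
\end{equation}

\noindent\textbf{Step 2. Positive Kraus operators.} Put $t:=\gamma^{1/4}$, $c:=(1+5\sqrt\gamma)^{-1/2}$ and $O_j:=t|K_j|+t^{-1}|K_j^\dagger|$, where $|K|:=\sqrt{K^\dagger K}$. For each cube root of unity $s$, define
\[
F_{j,s}:=\frac c{\sqrt3}\big(O_j+sK_j+\bar sK_j^\dagger\big).
\]
These operators are positive. Indeed, if $K_j=U_j|K_j|$ with $U_j$ unitary, the expression in parentheses equals
\[
(t^{1/2}I+st^{-1/2}U_j)\,|K_j|\,(t^{1/2}I+st^{-1/2}U_j)^\dagger .
\]
By \eqref{eq:subunital},
\[
\sum_jO_j^2\le\sum_j\big(2t^2K_j^\dagger K_j+2t^{-2}K_jK_j^\dagger\big)\le4\sqrt\gamma\,I .
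\]
Since $\sum_ss=\sum_ss^2=0$,
\[
\sum_{j,s}F_{j,s}^2=c^2\sum_j\big(O_j^2+K_j^\dagger K_j+K_jK_j^\dagger\big)\le c^2(1+5\sqrt\gamma)I=I .
\]
So $\Lambda_{j,s}:=F_{j,s}^2$ and $\Lambda_0:=I-\sum_{j,s}\Lambda_{j,s}$ form a POVM, and $\sqrt{\Lambda_{j,s}}=F_{j,s}$. Put $f(j,s):=x_j$, and choose $f(0)$ arbitrarily.

\noindent\textbf{Step 3. The error.} Let $\ket\beta$ purify $\beta^{RB}$, and define
\[
\ket y:=\sum_{j,s}\frac s{\sqrt3}\ket{j,s}N_j\ket\beta,\qquad
\ket{y'}:=\sum_{j,s}\frac s{\sqrt3}\ket{j,s}K_j\ket\beta,\qquad
\ket z:=\sum_{j,s}\ket{j,s}F_{j,s}\ket\beta .
\]
Then $\|y\|=1$ and $\|z\|\le1$. From $N_j-K_j=(I-\Pi')N_j+\Pi'N_j(I-\Pi)$ and \eqref{eq:tails}, we get $\|y-y'\|\le\sqrt{\epsilon_2}+\sqrt{\gamma+\epsilon_1}$. Moreover,
\[
\|z-cy'\|^2=c^2\bra\beta\sum_j\big(O_j^2+K_jK_j^\dagger\big)\ket\beta\le5\sqrt\gamma,\qquad1-c\le\tfrac52\sqrt\gamma .
\]
The triangle inequality gives $\|z-y\|\le\kappa:=\sqrt{\epsilon_1}+\sqrt{\epsilon_2}+6\gamma^{1/4}$.

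Now measure $(j,s)$, keep only $x_j$, and discard the purifying system. This maps $\proj y$ to $\calI(\beta)$. It maps $\proj z$ to the output of the POVM with the outcome $0$ omitted. By \eqref{eq:vec}, these two operators differ by at most $2\kappa$ in trace norm. The outcome $0$ has probability $1-\|z\|^2\le2\kappa$. The total error is therefore at most $4\kappa$, as claimed.

\end{document}
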